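# An Elementary Proof of the 1.25 Bound for Estimating a Bounded Normal Mean

Claude

*Autonomous unpublished manuscript*

**Short Title:** The 1.25 Bound

**Key Words and Phrases:** Minimax risk, Linear estimator, Bounded normal mean, Ibragimov-Hasminskii constant, Cauchy-Schwarz inequality.

## Introduction

Ibragimov and Hasminskii (1985) showed that, for estimating a bounded normal mean under quadratic loss, the best linear estimator is minimax up to a universal factor. Feldman and Brown (1989) and Donoho, Liu and MacGibbon (1990) proved that this factor is at most 1.25. Both proofs depend on machine computation. Feldman and Brown integrate Bayes risks numerically along a chain of intervals, print only the first few links of the chain, and treat short intervals through results of Casella and Strawderman (1981). Further numerical methods for the problem are given by Gourdin, Jaumard and MacGibbon (1994) and by Montiel Olea and Zubova (2026). The factor is numerically about 1.2465, so a proof of the bound 1.25 can lose less than 0.3 percent.

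This paper proves the bound 1.25, for every interval $[-m,m]$, from the Cauchy-Schwarz inequality. It uses no numerical integration and no theory of least favorable priors. For $m\ge2$, the sum of three inequalities shows that the minimax risk is at least $m^2/(m+\frac12)^2$, which is enough. For $m\le2$, the sum of two inequalities gives a closed-form bound, and convexity reduces its verification to the endpoints of four intervals. The remaining arithmetic consists of ten values of elementary expressions. All ten are printed below and can be checked on a pocket calculator.

The underlying device is old. Applying Cauchy-Schwarz to test functions which cancel the estimator is the method of Chapman and Robbins (1951) and, in general form, of Weinstein and Weiss (1988). Brown and Low (1991) used the information inequality for the bounded normal mean, and Low (2010) used iterated chi-square bounds. Young (2026) bounds the root of the minimax risk by means of an integral of norms, as we do by a sum of norms; one of his bounds is $m^2/(m+1)^2$ in the present problem. The support $\{0,\pm m\}$ behind Lemma 3 is that of the three point priors of Casella and Strawderman. What is added here is the choice of test functions, namely normal densities with variance *less than one*, and the two arguments which carry finitely many evaluations to all $m$.

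## Definitions and Notations

Let $X\sim N(\theta,1)$ have density $\phi_\theta$, and put

$$R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2,\qquad r_m=\inf_\delta\sup_{|\theta|\le m}R(\theta,\delta).$$

The minimax risk among linear estimators is $m^2/(1+m^2)$. For $m>0$ the ratio of the two risks is

$$\lambda_m=\frac{m^2}{(1+m^2)\,r_m}.$$

Truncating $\delta$ to $[-m,m]$ does not increase its maximum risk. By convexity of the loss, neither does replacing $\delta(x)$ by $[\delta(x)-\delta(-x)]/2$. Hence, in bounding $r_m$ from below, we may assume throughout that $\delta$ is **bounded and odd**. We write $\rho^2$ for its maximum risk on $[-m,m]$, with $\rho\ge0$.

All integrals without limits are with respect to $x$ over the real line. Define

$$\langle u,u'\rangle_\theta=\int\frac{u\,u'}{\phi_\theta},\qquad \|u\|_\theta^2=\langle u,u\rangle_\theta .$$

**Lemma 1.** *If $|\theta|\le m$ and $\|u\|_\theta<\infty$, then*

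$$\Big|\int(\delta-\theta)\,u\,\Big|\le\rho\,\|u\|_\theta. \tag{1}$$

*If $0\le c\le m$, then*

$$\int\delta\,\phi_c\le\rho\,c. \tag{2}$$

**Proof:** Inequality (1) is Cauchy-Schwarz applied to $(\delta-\theta)\sqrt{\phi_\theta}$ and $u/\sqrt{\phi_\theta}$. For (2), take $u=(x-\theta)\phi_\theta$, so that $\int u=0$ and $\|u\|_\theta=1$. Since $\delta$ is bounded we may differentiate under the integral, and

$$\frac{d}{d\theta}\int\delta\,\phi_\theta=\int\delta\,u=\int(\delta-\theta)\,u\le\rho .$$

Integrate from $0$ to $c$, noting that $\int\delta\phi_0=0$ because $\delta$ is odd. ∎

For $0<v\le1$, let $g_{\mu,v}$ be the $N(\mu,v)$ density and let $\kappa=[v(2-v)]^{-1/2}$. We need three Gaussian integrals:

$$\|g_{\mu,v}\|_\theta^2=\kappa\,e^{(\mu-\theta)^2/(2-v)}, \tag{3}$$

$$\langle g_{\mu,v},g_{-\mu,v}\rangle_0=\kappa\,e^{-\mu^2/v}, \tag{4}$$

$$\langle g_{\mu,v},\phi_c\rangle_\theta=e^{(c-\theta)(\mu-\theta)-(1-v)(c-\theta)^2/2}. \tag{5}$$

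Completing the square gives (3). Then (4) follows from $g_{\mu,v}\,g_{-\mu,v}=e^{-\mu^2/v}g_{0,v}^2$. Formula (5) is the normal moment generating function, since $\phi_c/\phi_\theta=e^{(c-\theta)(x-\theta)-(c-\theta)^2/2}$.

## The Bound on the Ratio

**Theorem:** *For every $0\le m<\infty$,*

$$r_m\ge\frac45\cdot\frac{m^2}{1+m^2}.$$

*Equivalently, $\lambda_m\le1.25$ for every $m>0$.*

**Proof:** The case $m=0$ is trivial. All $m\ge2$ are covered by the next lemma, because

$$\tfrac54(1+m^2)-\big(m+\tfrac12\big)^2=\big(\tfrac m2-1\big)^2\ge0 .$$

**Lemma 2.** *If $m\ge2$, then $r_m\ge m^2/(m+\frac12)^2$.*

**Proof:** Write $m=c+2$, and set

$$g=g_{c+1.1,\;0.7},\qquad z=c+0.4,\qquad w=\tfrac98,$$

$$A=\|g\|_m,\qquad B=\|g-w\phi_c\|_z .$$

Apply (1) at $\theta=m$ with $u=g$, then (1) at $\theta=z$ with $u=g-w\phi_c$, and then (2). This gives

$$
\begin{aligned}
m-\int\delta g&\le\rho A,\\
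\int\delta g-w\int\delta\phi_c+(w-1)z&\le\rho B,\\
w\int\delta\phi_c&\le\rho\,wc .
\end{aligned}
$$

On adding, the estimator cancels from the left side. Since $m+(w-1)z=2.05+wc$, we obtain

$$2.05+wc\le\rho\,(A+B+wc). \tag{6}$$

The norms $A$ and $B$ do not depend on $c$. By (3) and (5), with $\phi_c=g_{c,1}$,

$$A^2=\frac{e^{0.81/1.3}}{\sqrt{0.91}}=1.9546\ldots<1.399^2,$$

$$B^2=\frac{e^{0.49/1.3}}{\sqrt{0.91}}-\frac94e^{-0.304}+\frac{81}{64}e^{0.16}=1.3532\ldots<1.1635^2 .$$

(To five decimals, the three terms of $B^2$ are $1.52818$, $-1.66019$ and $1.48522$.) Thus $A+B<2.5625=41/16$, and (6) yields

$$\rho\ge\frac{32.8+18c}{41+18c}=1-\frac1{5+\frac{90}{41}c}\ge1-\frac1{5+2c}=\frac m{m+\frac12}.$$

Squaring and taking the infimum over $\delta$ proves the lemma. ∎

For $0<m\le2$ we use a bound with three free parameters.

**Lemma 3.** *Fix $0<a<1$, $0<v\le1$ and $0<p<1$. Put*

$$\alpha=\frac{(1-a)^2}{2-v},\qquad\beta=\frac{a^2}{2-v},\qquad\gamma=\frac{a^2}{v},$$

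$$H(s)=\kappa\left[\frac{e^{\alpha s}}p+\frac{e^{\beta s}-e^{-\gamma s}}{2(1-p)}\right],\qquad\Psi(s)=\frac{H(s)-\frac54}{s}.$$

*(a) For every $m>0$, $r_m\ge m^2/H(m^2)$. In particular, $\lambda_m\le\frac54$ whenever $\Psi(m^2)\le\frac54$.*

*(b) If $\kappa/p\ge\frac54$, then $\Psi$ is convex on $(0,\infty)$.*

**Proof:** Let $g=g_{am,v}$ and $\bar g=g_{-am,v}$. As $\delta$ is odd, $\int\delta\bar g=-\int\delta g$. Hence (1), applied at $\theta=m$ and at $\theta=0$, gives

$$m-\int\delta g\le\rho\,\|g\|_m,\qquad\int\delta g=\frac12\int\delta\,(g-\bar g)\le\frac\rho2\,\|g-\bar g\|_0 .$$

Add these, square, and use $(y+y')^2\le y^2/p+y'^2/(1-p)$. By (3) and (4),

$$m^2\le\rho^2\left[\frac{\|g\|_m^2}{p}+\frac{\|g-\bar g\|_0^2}{4(1-p)}\right]=\rho^2H(m^2).$$

This proves (a), since $\Psi(s)\le\frac54$ is the same as $H(s)\le\frac54(1+s)$.

For (b), note that $H(0)=\kappa/p$, so that

$$\Psi(s)=\frac{\kappa/p-\frac54}{s}+\int_0^1H'(ts)\,dt .$$

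The first term is convex because its numerator is nonnegative. The second is convex because $H'$ is a linear combination of $e^{\alpha s}$, $e^{\beta s}$ and $e^{-\gamma s}$ with positive coefficients. ∎

We now divide $0<s=m^2\le4$ into four intervals and use the parameters of Table 1.

**Table 1: Parameters for Lemma 3**

| Row | Interval for $s$ | $a$ | $v$ | $p$ | $\kappa$ |
|---|---|---|---|---|---|
| 1 | $(0,\ 1.8]$ | 0.25 | 0.72 | 5/6 | $25/24$ |
| 2 | $[1.8,\ 2.5]$ | 0.42 | 0.72 | 0.68 | $25/24$ |
| 3 | $[2.5,\ 3.1]$ | 0.46 | 0.70 | 0.64 | $1/\sqrt{0.91}$ |
| 4 | $[3.1,\ 4]$ | 0.50 | 0.65 | 0.60 | $1/\sqrt{0.8775}$ |

In row 1, $\kappa/p=\frac54$ exactly. In the other rows $\kappa/p>\frac54$, since $\kappa>1$ and $p<\frac45$. So in each row $\Psi$ is convex, and it suffices to check $\Psi\le\frac54$ at the two ends of the interval.

At the left end of row 1, the equality $H(0)=\frac54$ gives

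$$\Psi(0+)=H'(0)=\tfrac54\,\alpha+\tfrac{25}8(\beta+\gamma)=0.973\ldots<\tfrac54 .$$

At the other seven endpoints the condition is $H(s)\le\frac54(1+s)$, and Table 2 verifies it. The entries for $H(s)$ are correct to within $10^{-4}$, while every gap between the last two columns exceeds $7\cdot10^{-4}$.

**Table 2: Values at the Endpoints**

| Row | $s$ | $e^{\alpha s}$ | $e^{\beta s}$ | $e^{-\gamma s}$ | $H(s)$ | $\frac54(1+s)$ |
|---|---|---|---|---|---|---|
| 1 | 1.8 | 2.20564 | 1.09187 | 0.85535 | 3.4962 | 3.500 |
| 2 | 1.8 | 1.60490 | 1.28154 | 0.64339 | 3.4971 | 3.500 |
| 2 | 2.5 | 1.92906 | 1.41133 | 0.54199 | 4.3700 | 4.375 |
| 3 | 2.5 | 1.75202 | 1.50219 | 0.46968 | 4.3730 | 4.375 |
| 3 | 3.1 | 2.00442 | 1.65630 | 0.39177 | 5.1242 | 5.125 |
| 4 | 3.1 | 1.77549 | 1.77549 | 0.30352 | 5.1231 | 5.125 |
| 4 | 4.0 | 2.09749 | 2.09749 | 0.21471 | 6.2442 | 6.250 |

By Lemma 3, $\lambda_m\le1.25$ for $0<m\le2$. Together with Lemma 2, this proves the Theorem. ∎

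**Remark:** The following is motivation only. For the two points $\pm m$, the test function which makes Cauchy-Schwarz exact is proportional to $\phi_0(x)/\cosh(mx)$. This is bell-shaped and narrower than $\phi_0$. A normal density with variance below one imitates such a shape closely and leaves every integral in closed form.
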